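\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pin}{p_{\rm inv}}
\newcommand{\eps}{\varepsilon}

\title{At most three long false edges -- what a close tree fit guarantees when corrected distances are increasing and strongly concave or convex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a mis-specified model, corrected distances converge to a non-linear function $h$ of the true evolutionary distances. \citet{susko} and \citet{msh} showed that this can make tree estimation inconsistent. An investigator cannot observe $h$, but can observe how closely the corrected distances fit the estimated tree. We ask how much of a closely fitting tree can be wrong.
Suppose that the true tree has diameter at most $R$, and that on $[0,R]$ the function $h$ has positive slope and a continuous, non-vanishing second derivative. We prove that a tree which fits the transformed distances to within $\eps\le1$ has at most three false edges longer than $K\sqrt\eps$. The constant $K$ depends only on $h$ and $R$, and not on the number of taxa or the method of estimation. For every such $h$, both the number three and the square root are best possible.
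The result applies to the gaps-as-missing distances of the paired invariants model when $R$ is below the path length at which the expected $p$-distance peaks. When longer paths are allowed, two trees with no internal split in common can have exactly the same expected $p$-distances under that model, so that no distance correction can distinguish them.
\end{abstract}

\section{Keywords}
distance methods, goodness of fit, four-point condition, long branch attraction, model mis-specification, paired invariants model

\section{Introduction}
A distance analysis has two stages. Sequence differences are first corrected for multiple substitutions, and a tree is then fitted to the corrected values. If the correction uses the wrong model, the second stage receives a distorted tree metric, and longer sequences do not remove the distortion.

\citet{susko} showed that concave distortions cause long branch attraction and that convex distortions cause long branch repulsion. \citet{msh} introduced the twisted Farris-zone tree and proved that every non-linear analytic distortion misleads neighbor-joining on some four-taxon tree. They also showed that such a distortion can be produced simply by treating gaps as missing data. These results do not address how well the wrong tree fits. Yet residuals are used to assess trees \citep{waddell}, and it has been proposed that an unknown correction be chosen so as to make the distances additive \citep{retzlaff}. It is therefore natural to ask what a close fit is worth.

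Earlier results on this point are discouraging. Distances can fit one tree perfectly while the underlying characters support another \citep{huson,bandelt}, and different trees can give identical pairwise comparisons \citep{baake}. The work closest to ours is that of \citet{steel}, who showed that a gamma correction with the wrong shape parameter can fit a tree with one false edge perfectly, and asked whether the wrong topology could be arbitrary. The known edge-by-edge guarantees for neighbor-joining \citep{atteson,mihaescu} assume that the input is close to a metric on the \emph{true} tree, which is the assumption that mis-specification puts in doubt. In metric geometry, \citet{dragomir} characterized the unbounded transforms that keep a half-line approximately tree-like, but their results concern large scales and do not compare topologies.

Here we show that a close fit guarantees nearly all of the long edges of a tree, even when the distortion is much larger than the residuals. Assume that the distortion has positive slope and non-vanishing curvature over the range of the true distances. If the largest residual is $\eps$, then at most three edges longer than a constant multiple of $\sqrt\eps$ are false (Theorem~\ref{main} in Appendix A). Neither the count nor the exponent can be improved (Theorem~\ref{sharp}). We then apply this to gaps treated as missing data, and find the exact diameter at which $p$-distances cease to determine the tree under the paired invariants model (Theorem~\ref{gaps} in Appendix B).

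\section{Model}
All trees are unrooted and binary, with the same set of $n\ge4$ leaves and with non-negative edge lengths. Polytomies are represented by edges of length zero. We write $T$ for the true tree and $d(u,v)$ for the path length between leaves $u$ and $v$. The largest such path length is the diameter of $T$.

We use the framework of \citet{msh}. The generating model gives an expected $p$-distance $g(t)$ at path length $t$, the correcting model assumes $f(t)$, and the corrected distances converge to $h(d(u,v))$, where $h=f^{-1}\circ g$. Our assumption is the following.
\begin{itemize}
\item[(H)] The function $h$ is twice continuously differentiable on $[0,R]$, with $h(0)=0$, and $h'>0$ and $h''\ne0$ throughout this interval.
\end{itemize}
For example, suppose that Jukes--Cantor sites evolve at a random, non-constant rate $r$ of finite variance, and that the correction ignores this. Then $h(t)=-\frac34\ln\mathbb E[e^{-4rt/3}]$, which is concave and satisfies (H) for every $R$. A gamma correction with the wrong shape parameter also satisfies (H), and is convex when it assumes too much rate variation.

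\subsection{Close fits and false edges}
Let $T'$ be a second tree, with path lengths $d'$. We call $T'$ an \emph{$\eps$-fit} if
\[
|d'(u,v)-h(d(u,v))|\le\eps\qquad\text{for all leaves }u\ne v.
\]
It does not matter how $T'$ was obtained. With finite sequences, one may take $\eps$ to be the largest observed residual plus the largest sampling error of a corrected distance. An edge of $T'$ is \emph{false} if its split is not a split of $T$, and an edge of $T$ is \emph{missed} if its split is not a split of $T'$.

If $h$ is linear, the four-point condition shows that no false edge is longer than $2\eps$. Under (H) this fails, since three false edges can keep a fixed length while $\eps$ tends to zero. Theorem~\ref{main} says that the fourth longest false edge has length $O(\sqrt\eps)$, uniformly in $n$. The same holds for missed edges.

Monotonicity alone gives no bound on the number of false edges in an exact fit. Take any two topologies, give them the same pendant lengths with distinct pairwise sums, and give all internal edges a small length $\eta$. Lagrange interpolation provides a polynomial $q$ with coefficients $O(\eta)$ such that $h(t)=t+q(t)$ fixes $0$ and maps each $d(u,v)$ to $d'(u,v)$. For small $\eta$ this $h$ is increasing on $[0,R]$.

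\subsection{How a long false edge arises}
The proof rests on an $n$-taxon description of the two kinds of misleading tree. Suppose that $A|B$ is a long false edge of a close fit. Some edge of $T$ has members of both $A$ and $B$ on each of its sides, and we measure the depth of each leaf from a point on that edge.

If $h$ is concave, then every member of one set is deeper than every member of the other. This extends the Felsenstein zone. If $h$ is convex, then one set consists of leaves of intermediate depth, while the other consists of shallower leaves on one side of the edge and deeper leaves on the opposite side. This extends the twisted Farris zone. In each case, four long false edges would produce five leaves whose quartets cannot all belong to one tree.

\subsection{Gaps as missing data}
In the paired invariants model of \citet{msh}, a proportion $\pin\in(0,1)$ of the sites experience neither substitutions nor indels. The remaining sites undergo Jukes--Cantor substitutions and indels, with deletion rate $\theta>0$. Put $\mu=4/(3(1-\pin))$. When gapped positions are discarded, the expected $p$-distance found by those authors is
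\[
g(t)=\frac{3(1-\pin)e^{-\theta t}(1-e^{-\mu t})}{4\left(\pin+(1-\pin)e^{-\theta t}\right)} .
\]
Their invariant-sites correction of this quantity can be rewritten as
\begin{equation}\label{hgap}
h(t)=\frac1\mu\ln\frac{\pin(e^{\theta t}-1)+1}{\pin(e^{\theta t}-1)+e^{-\mu t}} .
\end{equation}
They observed that $h$ is not monotone and that $h''(0)<0$. In Appendix B we show that $g$ and $h$ have a single peak, at a common point $t^*$, and that $h''<0$ all the way up to it. Thus (H) holds for every $R<t^*$. For their example $\pin=0.2$, $\theta=0.1$, we have $t^*\approx2.54$.

Beyond the peak, each $p$-distance has two possible explanations, and these can be coordinated across a whole tree. For any $R>t^*$, two topologies related by one subtree prune and regraft (SPR) move can be given the same expected $p$-distances, with both diameters at most $R$. Moving one leaf from one end of a caterpillar to the other changes every internal split. The ambiguity remains when $\pin$ and $\theta$ are known.

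\section*{Conclusions}
Under (H), a mis-specified correction cannot create more than three long false edges without also spoiling the fit. If a tree has four false edges longer than $\ell$, its largest residual from the limiting distances is at least $\min\{1,(\ell/K)^2\}$. In particular, the wrong topology in the setting of \citet{steel} cannot be arbitrary.

The guarantee has limits. It does not say which three edges are in doubt, and it says little when the fit is poor. We have not tried to optimize $K$, and our value grows without bound as the slope or the curvature of $h$ approaches zero. For gaps treated as missing data, some restriction on the diameter is needed for any guarantee based on $p$-distances alone to identify the tree. Beyond $t^*$, further information is required, such as the proportion of gapped positions, as \citet{msh} suggested.

\section*{Appendix A}
Let $h$ satisfy (H). Choose $\beta\ge1$ and $\kappa_0,\kappa_1>0$ so that
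\[
\beta^{-1}\le h'\le\beta\quad\text{and}\quad\kappa_0\le|h''|\le\kappa_1\quad\text{on }[0,R].
\]

\begin{theorem}\label{main}
Suppose that $h$ satisfies (H), that $T$ has diameter at most $R$, and that $T'$ is an $\eps$-fit with $\eps>0$. Put
\[
\delta=3\sqrt{\eps/\kappa_0}+4\eps,\qquad
\lambda=2\eps+\max\{\beta^2\kappa_1R,\;4\beta^5\}\,\delta .
\]
Then at most three false edges are longer than $\lambda$. Moreover, there is a constant $K$, depending only on $h$ and $R$, such that for $0\le\eps\le1$ at most three false edges and at most three missed edges are longer than $K\sqrt\eps$.
\end{theorem}

We use seven lemmas. Lemma~\ref{four} is classical, and Lemmas~\ref{flank}--\ref{five} concern four or five leaves. Lemma~\ref{shape} describes one long false edge, and the last two lemmas count such edges. Throughout, \emph{long} means longer than $\lambda$, and we put
\[
C=2\beta^2,\qquad\sigma=C\delta .
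\]

Extend $h$ to the real line by its tangent lines at $0$ and $R$. This preserves concavity or convexity, the bounds on $h'$, and the upper bound on $|h''|$. For all real $t,\alpha,\gamma$ we have
\begin{equation}\label{rect}
h(t)+h(t+\alpha+\gamma)-h(t+\alpha)-h(t+\gamma)=\int_0^\alpha\!\!\int_0^\gamma h''(t+r+s)\,ds\,dr .
\end{equation}

A pairing $P=uv|wz$ of four distinct leaves has sum $d(P)=d(u,v)+d(w,z)$ in $T$, and a corresponding sum $d'(P)$ in $T'$. A tree \emph{picks} $P$ if the sum for $P$ is strictly smaller than the sums for the other two pairings. It \emph{admits} $P$ if those other two sums are equal.

\begin{lemma}[Four-point condition; see \citealp{semple}]\label{four}
In any tree, the two largest of the three sums are equal. If an edge of length $\ell$ separates $u,v$ from $w,z$, then the tree admits $uv|wz$, and the other two sums exceed this one by at least $2\ell$.
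\end{lemma}

Thus a tree picks $P$ as soon as the sum for $P$ is smaller than one other sum. A tree that picks $P$ admits it, and a tree that admits $P$ picks no other pairing.

To treat both signs of curvature together, let $(F,G)=(T,T')$ if $h$ is concave and $(F,G)=(T',T)$ if $h$ is convex. For two pairings of the same four leaves, say that $P$ \emph{outflanks} $Q$ if one of the two $d$-distances in $P$ is either at least $\delta$ above both $d$-distances in $Q$, or at least $\delta$ below both.

\begin{lemma}\label{flank}
If $P$ outflanks $Q$, then $F$ picks $Q$ or $G$ picks $P$. In particular, if both trees admit $uv|wz$, then
\begin{equation}\label{common}
d(v,z)<\max\{d(u,z),d(v,w)\}+\delta .
\end{equation}
\end{lemma}

{\em Proof of Lemma~\ref{flank}.}
Let $t$ be the extreme distance in $P$ and $t'$ the other one. The distances in $Q$ are $t+\alpha$ and $t+\gamma$, where $\alpha,\gamma$ have the same sign and modulus at least $\delta$. The part of the rectangle in (\ref{rect}) on which $|r+s|\le\delta$ has area $\delta^2/2$, and there $t+r+s\in[0,R]$. So (\ref{rect}) has the sign of $h''$ and modulus at least $\kappa_0\delta^2/2>4\eps$.

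Let $h$ be concave, and suppose that $T$ does not pick $Q$. Then $d(P)\le d(Q)$, that is, $t'\le t+\alpha+\gamma$. Hence $h(t)+h(t')<h(t+\alpha)+h(t+\gamma)-4\eps$. It follows that $d'(P)<d'(Q)$, so $T'$ picks $P$.

Let $h$ be convex, and suppose that $T$ does not pick $P$. Then $t'\ge t+\alpha+\gamma$, and in the same way $d'(P)>d'(Q)$. So $T'$ picks $Q$.

Finally, if (\ref{common}) failed, then $uw|vz$ would outflank $uz|vw$, although neither tree picks either pairing.
\hfill$\Box$

\begin{lemma}\label{transfer}
Suppose that $T'$ admits $uv|wz$, that $s\ge\delta$, and that $d(v,w)-d(u,w)\ge Cs$. Then $d(v,z)-d(u,z)\ge s$.
\end{lemma}

{\em Proof of Lemma~\ref{transfer}.}
We have $d'(v,z)-d'(u,z)=d'(v,w)-d'(u,w)$. Since $4\eps\le s$, it follows that
\[
h(d(v,z))-h(d(u,z))\ge Cs/\beta-4\eps\ge\beta s .
\]
Now use $h'\le\beta$.
\hfill$\Box$

\medskip
The conclusion of Lemma~\ref{transfer} is trivially true when $w=z$, and we allow that case when applying it.

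\begin{lemma}\label{five}
There are no five distinct leaves $z_0,\dots,z_4$ such that, for all $i<j<k<m$, the tree $G$ admits $z_iz_j|z_kz_m$ and
\[
d(z_j,z_m)\ge\max\{d(z_i,z_m),d(z_j,z_k)\}+\delta .
\]
\end{lemma}

{\em Proof of Lemma~\ref{five}.}
For such leaves, $z_iz_k|z_jz_m$ outflanks $z_iz_m|z_jz_k$ and is not picked by $G$. So $F$ picks $z_iz_m|z_jz_k$. In particular $F$ picks $z_0z_3|z_1z_2$ and $z_0z_4|z_1z_2$. Writing $d_F$ for distance in $F$, we see that $d_F(z,z_1)-d_F(z,z_2)$ takes the same value at $z=z_0,z_3,z_4$. Hence $F$ admits $z_1z_2|z_3z_4$. But $F$ also picks $z_1z_4|z_2z_3$, a contradiction.
\hfill$\Box$

\medskip
Let $A|B$ be the split of a false edge. An edge of $T$ is \emph{contested} by this split if each of its sides contains a member of $A$ and a member of $B$. The subtrees of $T$ spanned by $A$ and by $B$ intersect, because otherwise an edge would separate them. At a common vertex each of them uses at least two of the three incident edges. So their intersection is a subtree with at least one edge, and it is the union of the contested edges.

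\begin{lemma}\label{shape}
The two sides of a long false edge can be named $A$ and $B$ so that the following holds. Let $e$ be any contested edge and $p$ any point of $e$, endpoints included. Let $x(z)$ be the distance in $T$ from $p$ to the leaf $z$.
\begin{itemize}
\item[(i)] If $h$ is concave, then $x(a)+\sigma\le x(b)$ for all $a\in A$ and $b\in B$.
\item[(ii)] If $h$ is convex, then the sides of $e$ can be named $U$ (the low side) and $V$ (the high side), independently of $p$, so that
\[
x(a)+\sigma\le x(b)\le x(a')-\sigma\qquad(a\in A\cap U,\ b\in B,\ a'\in A\cap V).
\]
\end{itemize}
\end{lemma}

{\em Proof of Lemma~\ref{shape}.}
Fix $e$ and $p$, and for now name the sides arbitrarily. Take $a\in A\cap U$, $a'\in A\cap V$, $b\in B\cap U$ and $b'\in B\cap V$. We have $d(z,w)\le x(z)+x(w)$, with equality for leaves on opposite sides of $e$. By Lemma~\ref{four} for $T'$, the quantity $h(x(a)+x(a'))+h(x(b)+x(b'))$ is smaller than each of
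\[
h(x(a)+x(b'))+h(x(a')+x(b)),\qquad h(x(a)+x(b))+h(x(a')+x(b'))
\]
by more than $2\lambda-4\eps\ge\kappa_1R\sigma$. Thus (\ref{rect}), with $t=x(a)+x(a')$, is less than $-\kappa_1R\sigma$ for both of the choices
\begin{align*}
(\alpha_1,\gamma_1)&=(x(b)-x(a),\;x(b')-x(a')),\\
(\alpha_2,\gamma_2)&=(x(b')-x(a),\;x(b)-x(a')).
\end{align*}
The modulus of (\ref{rect}) is at most $\kappa_1|\alpha\gamma|$, and these four numbers have modulus at most $R$. So all four have modulus at least $\sigma$. Also $\alpha_i\gamma_i>0$ if $h$ is concave, and $\alpha_i\gamma_i<0$ if $h$ is convex. The leaves appearing in $\alpha_i$ can be varied independently of those appearing in $\gamma_i$. Hence none of the four signs depends on the choice of $a,a',b,b'$.

In the concave case, the identity $\alpha_1+\gamma_1=\alpha_2+\gamma_2$ shows that all four signs agree. This gives (i), after exchanging $A$ and $B$ if necessary. In the convex case, if $\alpha_1$ and $\alpha_2$ have the same sign, then $x(b)$ and $x(b')$ both lie between $x(a)$ and $x(a')$. If they have opposite signs, the same holds with $A$ and $B$ exchanged. This gives (ii) at the point $p$.

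It remains to see that the names do not change with $p$. In both cases $A$ is the side containing the nearest leaf. The function $\min_Bx-\min_Ax$ is continuous and non-zero on the connected union of contested edges, so its sign is constant. In (ii), the names $U$ and $V$ are then determined by the sign of $\alpha_1$, which is constant along $e$.
\hfill$\Box$

\medskip
From now on, long false edges have splits $A_i|B_i$, named as in Lemma~\ref{shape}. When $e_i$ is an edge contested by the $i$th split, $x_i$ denotes distance from a chosen point of $e_i$.

\begin{lemma}\label{concave}
If $h$ is concave, there are at most three long false edges.
\end{lemma}

{\em Proof of Lemma~\ref{concave}.}
We first show that any two long false splits contest a common edge. Suppose that $A_1|B_1$ and $A_2|B_2$ do not. Take contested edges $e_1,e_2$, and let $U_1,U_2$ be their sides that face away from each other. Choose $a_i\in A_i\cap U_i$ and $b_i\in B_i\cap U_i$. Then $T$ admits $a_1b_1|a_2b_2$, so it does not pick $Q=a_1b_2|a_2b_1$.

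By Lemma~\ref{shape}, $d(a_1,a_2)$ is at least $\sigma$ below both distances in $Q$. So $a_1a_2|b_1b_2$ outflanks $Q$.

Since the first split does not contest $e_2$, either $U_2\subseteq B_1$ or $U_2\subseteq A_1$. In these two cases we have, respectively,
\begin{align*}
d(a_1,b_1)&\le x_1(a_1)+x_1(b_1)\le d(a_2,b_1)-\sigma,\\
d(a_2,b_2)&\le x_1(a_2)+x_1(b_2)\le d(a_2,b_1)-\sigma .
\end{align*}
So the smaller of $d(a_1,b_1)$ and $d(a_2,b_2)$ is at least $\sigma$ below $d(a_2,b_1)$. By symmetry it is also at least $\sigma$ below $d(a_1,b_2)$. Hence $a_1b_1|a_2b_2$ outflanks $Q$ as well. By Lemma~\ref{flank}, $T'$ picks two different pairings, which is impossible.

Now suppose that there are four long false splits. Pairwise intersecting subtrees of a tree have a common point, so some point $p$ lies on a contested edge of each split. Let $x$ be distance from $p$. Each $A_i$ consists of the leaves within a certain distance of $p$, so we may assume that $A_1\subsetneq A_2\subsetneq A_3\subsetneq A_4$. Choose
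\[
z_0\in A_1,\qquad z_j\in A_{j+1}\setminus A_j\quad(j=1,2,3),\qquad z_4\in B_4 .
\]
Then $x(z_{j+1})\ge x(z_j)+\sigma$ for $0\le j\le3$.

Let $i<j<k<m$. The split $A_{j+1}|B_{j+1}$ separates $A_1\cup\{z_i,z_j\}$ from $B_4\cup\{z_k,z_m\}$. In particular, $T'$ admits $z_iz_j|z_kz_m$. There is a leaf $w\in B_4$ whose path to $z_j$ passes through $p$, and for this leaf $d(z_j,w)-d(z_i,w)\ge\sigma$. Lemma~\ref{transfer} gives
\[
d(z_j,z_m)-d(z_i,z_m)\ge\delta .
\]
Likewise there is a leaf $w'\in A_1$ whose path to $z_m$ passes through $p$. Then $d(z_m,w')-d(z_k,w')\ge\sigma$, and so
\[
d(z_m,z_j)-d(z_k,z_j)\ge\delta .
\]
Since $G=T'$, this contradicts Lemma~\ref{five}.
\hfill$\Box$

\begin{lemma}\label{convex}
If $h$ is convex, there are at most three long false edges.
\end{lemma}

{\em Proof of Lemma~\ref{convex}.}
Here $F=T'$ and $G=T$.

\emph{Step 1: low sides are nested.}
Let $e_1,e_2$ be edges contested by long false splits $A_1|B_1$ and $A_2|B_2$, with low sides $U_i$ and high sides $V_i$. The edges or the splits may coincide.

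Suppose that $U_1\cap U_2=\emptyset$, and take $a_i\in A_i\cap U_i$ and $b_i\in B_i\cap U_i$. As $b_2\in V_1$, both $x_1(b_1)$ and $x_1(b_2)$ are at least $x_1(a_1)+\sigma$. So $d(b_1,b_2)$ is at least $\sigma$ above $d(a_1,b_1)$ and $d(a_1,b_2)$. By symmetry it is at least $\sigma$ above $d(a_2,b_1)$ and $d(a_2,b_2)$. Hence $a_1a_2|b_1b_2$ outflanks both other pairings. It is not picked by $T$, which admits $a_1b_1|a_2b_2$. So $T'$ picks both other pairings, which is impossible. Thus any two low sides intersect. In particular:
\begin{itemize}
\item[($*$)] A side of a contested edge that is contained in a high side is itself a high side.
\end{itemize}

Suppose next that $V_1\cap V_2=\emptyset$. By ($*$), we may move each $e_i$ into its high side until neither of the two edges beyond it is contested by $A_i|B_i$. The two subtrees beyond $e_i$ then have leaf sets $A_i\cap V_i$ and $B_i\cap V_i$. Measure $x_i$ from the vertex where these subtrees meet, and take $a_i\in A_i\cap V_i$ and $b_i\in B_i\cap V_i$. Then $d(a_i,b_i)=x_i(a_i)+x_i(b_i)$. As $b_2\in U_1$, both $x_1(b_1)$ and $x_1(b_2)$ are at most $x_1(a_1)-\sigma$. So $d(b_1,b_2)$ is at least $\sigma$ below $d(a_1,b_1)$ and $d(a_1,b_2)$, and similarly for $a_2$. Again $a_1a_2|b_1b_2$ outflanks both other pairings, and we reach the same contradiction.

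The splits $U_1|V_1$ and $U_2|V_2$ of $T$ are compatible, so $U_1\subseteq U_2$ or $U_2\subseteq U_1$.

\emph{Step 2: two reference leaves.}
Suppose that there are four long false splits. Fix a contested edge $e_i$ for each, numbered so that $U_1\subseteq U_2\subseteq U_3\subseteq U_4$. Let $u$ be a leaf of $U_1$ nearest to $e_1$, and let $v$ be a leaf of $V_4$ farthest from $e_4$. Then $u\in A_1$ and $v\in A_4$. We claim that $u,v\in A_j$ for every $j$. Note that $x_j-x_1$ is constant on $U_1$, and that $x_j-x_4$ is constant on $V_4$. Fix $a\in A_j\cap U_j$ and $a'\in A_j\cap V_j$.

Suppose that $u\in B_j$, and take $b\in B_1\cap U_1$. Then $b\in U_j$ and $x_j(b)>x_j(u)$, so $b\in B_j$. Since $x_j(a)<x_j(u)$, the choice of $u$ gives $a\notin U_1$. So both trees admit $ub|aa'$. But $d(b,a')$ exceeds both $d(u,a')$ and $d(b,a)$ by at least $\sigma$, contrary to (\ref{common}).

Suppose that $v\in B_j$, and take $b\in B_4\cap V_4$. Then $b\in V_j$ and $x_j(b)<x_j(v)$, so $b\in B_j$. Since $x_j(a')>x_j(v)$, the choice of $v$ gives $a'\notin V_4$. So both trees admit $aa'|bv$, and $d(a',v)\ge d(a',b)+\sigma$. For $w\in B_j\cap U_j$ we have $d(a',w)-d(a,w)\ge\sigma$, and Lemma~\ref{transfer} gives $d(a',v)\ge d(a,v)+\delta$. This again contradicts (\ref{common}), and the claim follows.

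\emph{Step 3: distances to the reference leaves.}
Let $W=B_1\cup\dots\cup B_4$. By Step 2, $d'(z,v)-d'(z,u)$ is constant on each $B_i$. For $i<j$, take $b\in B_i\cap U_i$ and $b'\in B_j\cap V_j$. Then $T$ admits $ub|b'v$, and $d(b,v)$ exceeds both $d(u,v)$ and $d(b,b')$ by at least $\sigma$. By Lemma~\ref{flank}, $T'$ picks $uv|bb'$, so the constants for $B_i$ and $B_j$ agree. Therefore
\begin{equation}\label{adm}
T'\text{ admits }uv|zz'\text{ for all distinct }z,z'\in W .
\end{equation}
We also claim that
\begin{equation}\label{between}
d(z,u)+\sigma\le d(u,v)\le d(z,v)-\sigma\qquad(z\in W).
\end{equation}
Let $z\in B_i$. The first inequality follows from $d(u,v)=x_i(u)+x_i(v)$ and $x_i(v)\ge x_i(z)+\sigma$. If $z\in U_i$, the second follows from $x_i(z)\ge x_i(u)+\sigma$. If $z\in V_i$, let $p$ be the vertex at which $z$ joins the path from $u$ to $v$. The edge by which that path enters $p$ is contested by $A_i|B_i$, and by ($*$) its low side contains $u$. So $z$ is at least $\sigma$ farther from $p$ than $u$ is, and the second inequality follows.

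\emph{Step 4: the set $W$ has at most two levels.}
For $z,z'\in W$, write $z\prec z'$ if $d(z',u)\ge d(z,u)+C\delta$. In that case (\ref{adm}) and Lemma~\ref{transfer} give $d(z',v)\ge d(z,v)+\delta$. Also $d(z',v)\ge d(z',u)+\delta$, by (\ref{between}). So $uz|z'v$ outflanks $uz'|zv$. By (\ref{adm}) and Lemma~\ref{flank}, $T$ picks $uz|z'v$.

Suppose that $z_1\prec z_2\prec z_3$, and put $z_0=u$ and $z_4=v$. The leaves $z_1,z_2,z_3$ join the path from $u$ to $v$ at distinct points, in this order. So for $i<j<k<m$ the tree $T$ admits $z_iz_j|z_kz_m$, and
\begin{align*}
d(z_j,z_m)-d(z_i,z_m)&=d(z_j,v)-d(z_i,v)\ge\delta,\\
d(z_j,z_m)-d(z_j,z_k)&=d(u,z_m)-d(u,z_k)\ge\delta .
\end{align*}
Here (\ref{between}) covers the cases $i=0$ and $m=4$. This contradicts Lemma~\ref{five}.

Call $z,z'\in W$ \emph{close} if $|d(z,u)-d(z',u)|<C\delta$, and call the connected components of this relation \emph{levels}. Representatives of three levels would form a chain under $\prec$, so there are at most two levels.

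\emph{Step 5: each $B_i$ is a union of levels.}
Suppose that $b\in B_i$ is close to some $z\in W\setminus B_i$. By (\ref{adm}) and Lemma~\ref{transfer} with $s=C\delta$, we have $|d(z,v)-d(b,v)|<C^2\delta$. Choose $b'\in B_i$ on the opposite side of $e_i$ from $b$. Since $e_i$ also separates $u$ from $v$, Lemma~\ref{four} gives
\begin{align*}
d(b,b')+d(u,v)&=\max\{d(b,u)+d(b',v),\ d(b,v)+d(b',u)\},\\
d(z,b')+d(u,v)&\le\max\{d(z,u)+d(b',v),\ d(z,v)+d(b',u)\}.
\end{align*}
Hence $d(z,b')\le d(b,b')+C^2\delta$, and therefore
\[
d'(zb'|bu)-d'(bb'|zu)\le\beta(C^2+C)\delta+4\eps\le8\beta^5\delta+4\eps\le2\lambda .
\]
But a long edge of $T'$ separates $b,b'$ from $z,u$, so this difference exceeds $2\lambda$, a contradiction.

Thus $B_1,\dots,B_4$ are distinct non-empty unions of levels. With at most two levels there are at most three such unions, which completes the proof.
\hfill$\Box$

\bigskip
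{\em Proof of Theorem~\ref{main}.}
Lemmas~\ref{concave} and \ref{convex} give the first assertion. For $0<\eps\le1$, the number $\lambda$ is at most a constant multiple of $\sqrt\eps$.

For missed edges, exchange the roles of the trees. The function $h^{-1}$ satisfies (H) on $[0,h(R)]$. It can be extended to satisfy (H) on $[0,h(R)+1]$, by continuing its second derivative with the same sign and a sufficiently small integral. The diameter of $T'$ is at most $h(R)+1$, and $|d(u,v)-h^{-1}(d'(u,v))|\le\beta'\eps$, where $\beta'$ is the maximum slope of the extension. The first assertion now applies with $T'$ as the true tree. Finally, the case $\eps=0$ follows by letting $\eps$ decrease to zero.
\hfill$\Box$

\begin{theorem}\label{sharp}
Let $h$ satisfy (H). In each of the following statements, $T$ has positive edge lengths and diameter at most $R$.
\begin{itemize}
\item[(i)] There is $c>0$ such that, for every $\eps>0$, some six-leaf tree $T$ has an $\eps$-fit whose three internal edges are all false and have length at least $c$.
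\item[(ii)] For each $n\ge4$ there is $c_n>0$ such that, for all sufficiently small $\eps>0$, some $n$-leaf tree $T$ has an $\eps$-fit whose $n-3$ internal edges are all false and have length at least $c_n\sqrt\eps$.
\end{itemize}
\end{theorem}

{\em Proof of Theorem~\ref{sharp}.}
(i) We begin with a perfectly misleading quartet, built by the method that \citet{steel} used for power functions. Let $h$ be concave and put $\eta=R/9$. On the quartet $14|23$, give leaf $i$ pendant length $i\eta$ and give the internal edge length $s$. In subscript notation,
\[
d_{12}=3\eta+s,\quad d_{13}=4\eta+s,\quad d_{14}=d_{23}=5\eta,\quad d_{24}=6\eta+s,\quad d_{34}=7\eta+s .
\]
The quantity $h(d_{13})+h(d_{24})-2h(5\eta)$ is negative at $s=0$ and positive at $s=\eta$. Choose $s\in(0,\eta)$ at which it vanishes. By strict concavity, $h(d_{12})+h(d_{34})<h(d_{13})+h(d_{24})$, and $h(d)$ satisfies the strict triangle inequality. So $h(d)$ is the metric of the quartet $12|34$ with positive edge lengths.

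Add leaves $1'$ and $4'$ to the true quartet, attached at the same vertex as $1$ and $4$, with pendant lengths $\eta$ and $4\eta$. We have $d_{11'}+d_{24}=d_{12}+d_{14}$, where $d_{11'}$ is strictly the smallest term. We also have $d_{44'}+d_{13}=d_{34}+d_{14}$, where $d_{44'}$ is strictly the largest. Hence
\[
h(d_{11'})<h(d_{12})+h(d_{14})-h(d_{24}),\qquad
h(d_{44'})<h(d_{34})+h(d_{14})-h(d_{13}).
\]
The right-hand sides are twice the fitted pendant lengths of $1$ and $4$. So the exact fit extends to all six leaves, with $1'$ and $4'$ attached to interior points of those pendant edges. Its internal edges cut off $\{1,1'\}$, $\{1,1',2\}$ and $\{4,4'\}$. Now resolve the true tree so that its cherries are $\{1,4\}$, $\{1',4'\}$ and $\{2,3\}$. If the two new edges are short enough, the same fitted tree is an $\eps$-fit, and all three of its internal edges are false.

If $h$ is convex, apply the quartet construction to $h^{-1}$. This gives a true quartet $12|34$ with $d_{12}<d_{13}<d_{23}<d_{24}<d_{34}$, whose transform exactly fits $14|23$. Add leaves $2'$ and $3'$, with the same attachment vertices and pendant lengths as $2$ and $3$. Then $d_{22'}+d_{13}=d_{12}+d_{23}$ and $d_{33'}+d_{24}=d_{23}+d_{34}$. By strict convexity,
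\[
h(d_{22'})<h(d_{12})+h(d_{23})-h(d_{13}),\qquad
h(d_{33'})<h(d_{23})+h(d_{34})-h(d_{24}).
\]
So there is an exact fit with positive edge lengths and cherries $\{2,2'\}$, $\{3,3'\}$ and $\{1,4\}$. Resolve the true tree with short edges so that its internal edges cut off $\{1,2\}$, $\{1,2,2'\}$ and $\{3,4\}$, and conclude as before.

(ii) Let $k=n-1$, $s_0=h'(0)$, $s_1=h'(R/2)$ and $\rho=(s_0+s_1)/(s_0-s_1)$. Fix $c>k|\rho|$ and let $\eta>0$ be small. Take a path with vertices $p_1,\dots,p_k$ at spacing $\eta$, and attach leaf $i$ to $p_i$ by an edge of length $(c+\rho i)\eta$. Form $T$ by attaching a further leaf $z$ to $p_1$ by an edge of length $R/2$. Form $T'$ by multiplying the lengths in the original $k$-leaf tree by $s_0$ and attaching $z$ to $p_k$ by an edge of length $L$. In both trees, suppress the vertex of degree two.

For $i,j\le k$ we have $h(d(i,j))=d'(i,j)+O(\eta^2)$. Also
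\begin{align*}
h(d(z,i))&=h(R/2)+s_1(c-1)\eta+s_1(\rho+1)i\eta+O(\eta^2),\\
d'(z,i)&=L+s_0(c+k)\eta+s_0(\rho-1)i\eta .
\end{align*}
Since $s_1(\rho+1)=s_0(\rho-1)$, a suitable $L=h(R/2)+O(\eta)$ makes $T'$ an $O(\eta^2)$-fit. Every internal edge of $T'$ has length $s_0\eta$ and separates $z$ from leaf $1$, while no internal edge of $T$ separates these leaves. Taking $\eta$ to be a small multiple of $\sqrt\eps$ proves (ii).
\hfill$\Box$

\section*{Appendix B}

\begin{theorem}\label{gaps}
In the paired invariants model with $0<\pin<1$ and $\theta>0$, there is $t^*>0$ such that $g$ is strictly increasing on $[0,t^*]$ and strictly decreasing on $[t^*,\infty)$. Moreover:
\begin{itemize}
\item[(i)] The function $h$ in (\ref{hgap}) is concave on $[0,R]$ and satisfies (H) for every $R<t^*$.
\item[(ii)] Among trees with positive edge lengths and diameter at most $t^*$, the expected $p$-distances determine the tree.
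\item[(iii)] Let $R>t^*$, and let $T$ and $T'$ be distinct topologies related by one SPR move. They can be given positive edge lengths such that $T$ has diameter at most $R$, $T'$ has diameter less than $t^*$, and $g(d(u,v))=g(d'(u,v))$ for all leaves $u,v$. For every $n\ge4$ this includes a pair with no internal split in common.
\end{itemize}
\end{theorem}

{\em Proof of Theorem~\ref{gaps}.}
Put $E=\pin(e^{\theta t}-1)$, $N=E+1$ and $D=E+e^{-\mu t}$, so that $\mu h=\ln N-\ln D$ and $0<D\le N$. Let $a=N'/N$ and $b=D'/D$. Differentiation gives
\[
N'=\theta(E+\pin),\qquad N''=\theta N',\qquad D''=(\theta-\mu)D'+\theta\mu(D+\pin).
\]
Hence $0<a<\theta$, $\mu h'=a-b$, and
\[
\mu h''=a(\theta-a)-(\mu+b)(\theta-b)-\theta\mu\,\pin/D .
\]
Now $\mu+b=(N'+\mu E)/D\ge a$. Wherever $h'\ge0$ we also have $\theta-b\ge\theta-a>0$, and therefore
\[
h''\le-\theta\,\pin/D<0 .
\]
Since $h(0)=0$, $h'(0)=1$ and $h(t)\to0$ as $t\to\infty$, the derivative $h'$ has a zero $t^*$. At every zero of $h'$ we have $h''<0$, so this zero is unique and $h'<0$ beyond it. As $g=(1-e^{-\mu h})/\mu$, the function $g$ rises and falls with $h$. This proves the first assertion and (i). Part (ii) follows because $g$ is injective on $[0,t^*]$ and path lengths determine a tree with positive edge lengths.

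For (iii), let $Z$ be the pruned subtree. In the remaining tree, let $p_1$ and $p_k$ be its old and new attachment points, and let $p_2,\dots,p_{k-1}$ be the vertices on the path between them. One subtree $S_i$ hangs off this path at each $p_i$.

Choose $t^*>t_1>\dots>t_k$ close to $t^*$, and define $s_i>t^*$ by $g(s_i)=g(t_i)$. Then $s_1<\dots<s_k$ are also close to $t^*$. Put
\[
q_i=\frac{s_i-t_i}{2},\qquad \ell_i=\frac{s_i+t_i}{2}-\frac{2t^*}{3}.
\]
The $q_i$ are small and strictly increasing, and the $\ell_i$ are close to $t^*/3$. Give the edge $p_ip_{i+1}$ length $q_{i+1}-q_i$. Following \citet{steel}, we make the hanging subtrees clock-like: each leaf of $S_i$ is placed at distance $\ell_i$ from $p_i$, and $Z$ has height at most $t^*/4$. Choose the length of the edge attaching $Z$ so that its leaves are at distance $2t^*/3+q_1$ from $p_1$ in $T$, and at distance $2t^*/3-q_k$ from $p_k$ in $T'$.

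Distances between two leaves of $Z$, or between two leaves outside $Z$, agree in the two trees and are less than $t^*$. For $z\in Z$ and $w\in S_i$ we have
\[
d(z,w)=\frac{2t^*}3+q_i+\ell_i=s_i,\qquad d'(z,w)=\frac{2t^*}3-q_i+\ell_i=t_i .
\]
So all expected $p$-distances agree, and the diameters are as required when the $t_i$ are close enough to $t^*$. The two caterpillars in the proof of Theorem~\ref{sharp}(ii) are related by one SPR move and have no internal split in common.
\hfill$\Box$

\end{document}
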